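\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,geometry,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Rates for Performative Policy Learning\\ with Kernel Behavior Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5.5pt}
\maketitle

\begin{abstract}
This paper asks how many strategic agents a principal must observe to find a stationary policy when agent behavior lies in a reproducing kernel Hilbert space with a $C^{2s}$ kernel, $s\ge2$. For $T$ epochs of $n$ agents, Chen, Chen and Li \cite{chen} state a bound on the squared policy gradient that is at best of order $1/T+n^{-1/2}$, plus a treatment-effect estimation error. We propose a multiscale strategic policy gradient that attains $1/T+\log^2 n/n$ for $s=2$. For $s\ge3$ and smooth policies bounded away from one, it attains $1/T+n^{-(2s-1)/(s+1)}$. It needs no concavity, no treatment-effect estimator and no eigenvalue decay. The constants are polynomial in the number of manipulatable types and independent of the dimensions of the features and parameters. Reaching an $\epsilon$-stationary policy thus takes $\widetilde O(\epsilon^{-6s/(2s-1)})$ agents. We prove that this is optimal up to logarithmic factors: for any fixed number of types when $s=2$, and for polylogarithmically many types when $s\ge3$. We also show that non-adaptive data collection suffers from a curse of dimensionality.
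\end{abstract}

\section{Introduction}

A lender who announces an approval rule changes the pool of applications, because applicants adjust the attributes they control. Strategic classification \cite{hardt} and performative prediction \cite{perdomo} study learning under this feedback. Gradient methods face a specific obstacle here. The gradient of the objective involves the derivative of the population's response, while the data reveal only noisy values of that response.

Chen, Chen and Li \cite{chen} introduced a model that makes this derivative accessible. Each agent chooses among $m$ types, and reacts to the policy only through the $m$ treatment probabilities on offer. The choice probabilities are assumed to belong to a reproducing kernel Hilbert space (RKHS) with a $C^{2s}$ kernel, $s\ge 2$. Their algorithm fits a behavior model in a warm-up stage and then differentiates through it. Their Theorem~1 assumes a concave, $l$-smooth policy value $V$ and states that, with high probability,
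\begin{equation}\label{eq:old}
\min_{t\le T}\|\nabla V(\theta_t)\|^2=O\big(T^{-1}+n^{-1/2}+\epsilon_\tau^2\big)
\end{equation}
at the step size $1/l$. Here $\epsilon_\tau$ is the error of an external estimator of the conditional average treatment effect (CATE). At other step sizes the last two terms become $n^{-1/4}+\epsilon_\tau$. Even with the CATE known, \eqref{eq:old} calls for $nT\asymp\epsilon^{-6}$ agents to reach a gradient of norm $\epsilon$, and it does not improve with $s$.

Our goal is to find the right exponent for every $s$.

\subsection{Our work}

We write the derivative of the response as a sum of corrections over dyadic scales. The correction at scale $h$ is measured with noise of order $1/h$, but its representer in the RKHS has norm of order $h^{s-1}$. A stochastic update of the behavior model multiplies these two quantities, so it has bounded variance at every scale once $s\ge2$. A telescoping identity shows that such updates control the error of the \emph{derivative} along the optimization path. For $s\ge3$, we also track the coarsest scale directly, with variance reduction.

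\textbf{Contributions.} We establish the following results.
\begin{enumerate}
\item We lower the error floor in \eqref{eq:old} to $\log^2n/n$ for $s=2$ and to $n^{-(2s-1)/(s+1)}$ for $s\ge3$ (Theorem~\ref{thm:upper}). The term $\epsilon_\tau$ disappears, concavity is not assumed, and positivity of the choice probabilities is needed at \textbf{one} point only.
\item We prove \textbf{lower bounds} that match up to logarithmic factors (Theorem~\ref{thm:lower}). No method whose constants are polynomial in $m$ can improve the exponent $6s/(2s-1)$, for any $s\ge2$.
\item We show that \textbf{adaptivity is necessary}. Any method that fixes its exploration in advance needs $\Omega(\epsilon^{-(2s+m-1)/(s-1)})$ agents, even when $V$ is strongly concave.
\end{enumerate}
Our method randomizes the probabilities offered to individual agents and assumes that outcomes have bounded second moments. Section~\ref{sec:guarantee} compares our assumptions with those of \cite{chen}.

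\subsection{Related works}

\textbf{Performative Optimization.} Model-based methods typically fit a parametric distribution map \cite{izzo,miller,lin}. Without a model, the best bounds known to us for a non-concave objective with $d$ parameters are $O(d^2\epsilon^{-6})$ under a Lipschitz gradient \cite{hikima,chayti,liu} and $O(d^2\epsilon^{-9/2})$ under a Lipschitz Hessian \cite{liu}. These results do not use the structure of \cite{chen}. With that structure, we obtain $\widetilde O(\epsilon^{-4})$ for $s=2$ and $O(\epsilon^{-18/5})$ for $s=3$, with no dependence on $d$.

\textbf{Local Optimization with a Learned Model.} Dong, Yang and Ma \cite{dong} showed that an online model learner suffices to find local maxima in nonlinear bandits, and we follow this principle. For local Bayesian optimization with $N$ noisy queries, Wu et al.\ \cite{wu} bound the squared gradient by $\widetilde O(N^{-1/3})$ on Gaussian process sample paths. A recent frequentist analysis \cite{localbo} gives $\widetilde O(N^{-1/2})$ for the squared-exponential kernel, using its small information gain. Our rate $\widetilde O(N^{-1/2})$ holds for every $C^4$ kernel, and it is polynomially faster for every $C^6$ kernel.

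\textbf{Stochastic Optimization Tools.} We use one-point gradient estimates with higher-order bias correction \cite{polyak,flaxman} and randomized multilevel sampling \cite{rhee}. The coarse tracker combines recursive momentum \cite{storm} with Hessian-based gradient differences \cite{shen}. Our two-point lower bounds follow \cite{polyak}. Our main lower bound borrows gated chains from \cite{carmon,arjevani} and a hidden path on a sloping background from \cite{vavasis}. The new ingredients are the multiscale update in Lemma~\ref{lem:learn} and a long chain that has small RKHS norm and fits in a cube of polylogarithmic dimension.

\section{Problem Setup}

\subsection{Multi-period setting}

An agent reports a manipulatable type $u\in\{1,\dots,m\}$ and has a fixed feature $v$ in an arbitrary measurable space. A \emph{menu} $\zeta\in\Omega=[0,1]^m$ lists the treatment probability offered to each type. A policy $\pi_\theta$ offers the evaluation vector $\zeta_\theta(v)=(\pi_\theta(u,v))_{u\le m}$. In each epoch $t=1,\dots,T$, the following happens independently for $n$ new agents:
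\begin{enumerate}
\item The feature $v\sim P_v$ is drawn, and the agent sees a menu $\zeta$.
\item The agent reports a type $U$ and receives the treatment $Z\sim\mathrm{Bernoulli}(\zeta_U)$.
\item The principal records $(v,U,Z,Y)$, where $Y=Y(Z)$.
\end{enumerate}
The rule that assigns menus is announced at the start of the epoch. It may depend on $v$ and on a public ticket, consisting of the agent's index and independent random numbers. During learning, this rule need not belong to the family $\{\pi_\theta\}$. With one agent per epoch, the ticket is simply part of the choice of policy.

\begin{assumption}[Causal mechanism]\label{as:model}
Given the past, the ticket, $v$ and the menu $\zeta$, the report has law $p(\cdot\mid\zeta)$. Given also $U=u$, the law of $(Y(0),Y(1))$ depends only on $(u,v)$, and $Z$ is drawn independently of these outcomes.
\end{assumption}
The first sentence is the factorization in \cite[Proposition 1]{chen}. We write $\tau(u,v)=\E[Y(1)-Y(0)\mid u,v]$ for the CATE. The principal does not know $p$, $\tau$ or $P_v$.

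\subsection{Policy value and stationarity}

Let $F_u(\zeta)=\zeta_u\,p(u\mid\zeta)$, and let $J_\theta(v)\in\R^{m\times d}$ be the Jacobian of $\zeta_\theta(v)$ in $\theta$. The policy value and its gradient are
\begin{equation}\label{eq:value}
V(\theta)=\sum_u\E_v\big[\tau(u,v)F_u(\zeta_\theta(v))\big],\qquad
\nabla V(\theta)=\sum_u\E_v\big[\tau(u,v)J_\theta(v)^\top\nabla F_u(\zeta_\theta(v))\big].
\end{equation}
The parameter ranges over a closed convex set $\Theta\subseteq\R^d$. We measure stationarity by $\cS(\theta)$, the distance from $\nabla V(\theta)$ to the normal cone of $\Theta$ at $\theta$. At interior points, and hence everywhere when $\Theta=\R^d$, we have $\cS(\theta)=\|\nabla V(\theta)\|$. In general,
\begin{equation}\label{eq:S}
\ip{\nabla V(\theta)}{\theta'-\theta}\le\cS(\theta)\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta .
\end{equation}

\section{Main Methodology}

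\subsection{Split the gradient across scales}

We state realizability in terms of a feature map. Derivatives $\nabla^j$ are measured in operator norm.

\begin{assumption}[Realizability]\label{as:rkhs}
For an integer $s\ge2$, there is a known $C^s$ map $\varphi$ from $\Omega$ to a Hilbert space $\cH$, with $\|\nabla^j\varphi\|\le\kappa$ for $0\le j\le s$, such that $p(u\mid\zeta)=\ip{w_u^*}{\varphi(\zeta)}$ and $\sum_u\|w_u^*\|^2\le B^2$.
\end{assumption}
If $K\in C^{2s}(\Omega\times\Omega)$, then $\varphi(\zeta)=K(\zeta,\cdot)$ is $C^s$ \cite{zhou}. Hence this covers \cite[Assumption 3]{chen}. We put $\varphi_u(\zeta)=\zeta_u\varphi(\zeta)$. For $w\in\cH^m$ we put $F_u^w=\ip{w_u}{\varphi_u}$, so that $F_u=F_u^{w^*}$.

Let $\nu(\xi)\propto\prod_u\xi_u^5(1-\xi_u)^5$ be a density on $\Omega$, and let $c_j=(-1)^{j-1}\binom{s-1}{j}$. For $0<r\le1/(2s)$ and a function $f$ with values in $\R$ or $\cH$, define the smoothed gradient
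\[
\D_rf(\zeta)=\sum_{j=1}^{s-1}c_j\,\E_{\xi\sim\nu}\big[(\nabla f)(\zeta+jr(\xi-\zeta))\big],
\]
an element of $\R^m$ or $\cH^m$. A \emph{probe at $(\zeta,r)$} draws $\xi\sim\nu$ and a uniform $j\in\{1,\dots,s-1\}$. It offers the menu $\tilde\zeta=\zeta+jr(\xi-\zeta)\in\Omega$ and records the weights
\[
W=-\frac{(s-1)c_j}{jr}\,\frac{\nabla\nu(\xi)}{\nu(\xi)},\qquad
W'=\frac{(s-1)c_j(1-jr)}{(jr)^2}\,\frac{\nabla^2\nu(\xi)}{\nu(\xi)} .
\]

\begin{lemma}\label{lem:probe}
For $f\in C^s$, we have $\E[f(\tilde\zeta)W]=\D_rf(\zeta)$, $\E[f(\tilde\zeta)W']=\nabla\D_rf(\zeta)$, and
\[
\|\D_rf(\zeta)-\nabla f(\zeta)\|\le m^{s/2}r^{s-1}\sup\|\nabla^sf\| .
\]
Moreover, $\E\|W\|^2\le Cr^{-2}$, $\E\|W'\|^2\le Cr^{-4}$ and $\E[\|W\|^2/\min_u(1-\tilde\zeta_u)]\le Cr^{-3}$, where $C$ is polynomial in $m$ for fixed $s$.
\end{lemma}
The proof is in Appendix~\ref{app:probe}. We use the scales $h_k=2^{-k}h_0$ for $0\le k\le M=\lceil\log_2n\rceil$ and abbreviate $\D_k=\D_{h_k}$. The coarse and fine parts of the gradient are
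\begin{align*}
g^{\rm c}(\theta)&=\sum_u\E_v\big[\tau(u,v)J_\theta(v)^\top\D_0F_u(\zeta_\theta(v))\big],\\
g^{\rm f}(\theta,w)&=\sum_u\E_v[\tau(u,v)b_u(v)],\qquad b_u(v)=J_\theta(v)^\top(\D_M-\D_0)F^w_u(\zeta_\theta(v)).
\end{align*}
Their sum at $w=w^*$ is the gradient in \eqref{eq:value}, with $\nabla F_u$ replaced by $\D_MF_u$.

\subsection{Learn the fine scales with the behavior model}

Each epoch uses four disjoint groups of $\lfloor n/4\rfloor$ agents. Let $(\theta_t,w_t)$ be the current state.

\textbf{Group 1} trains the behavior model. Put $\Lambda=\sum_{k=1}^Mh_k^{s-2}$ and $\lambda_k=h_k^{s-2}/\Lambda$. For an agent with feature $v$, let $\zeta=\zeta_{\theta_t}(v)$. Draw $k\in\{1,\dots,M\}$ with probabilities $\lambda_k$, and draw a fair sign $\varsigma$. Probe at $(\zeta,h_k)$ if $\varsigma=1$ and at $(\zeta,h_0)$ if $\varsigma=-1$. Define $\gamma\in\cH^m$ by
\begin{equation}\label{eq:gamma}
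\gamma_u=\frac{2\varsigma}{\lambda_k}\Big(F_u^{w_t}(\tilde\zeta)-\tilde\zeta_u\mathbf 1\{U=u\}\Big)\;W^\top(\D_k-\D_{k-1})\varphi_u(\zeta),
\end{equation}
and let $\bar\gamma_t$ be the group average. Notice that the residual compares scale $k$ with scale $0$, while the direction compares scale $k$ with scale $k-1$. This asymmetry is what makes the analysis telescope.

\textbf{Group 2} takes the place of a CATE estimator. All its agents see one reference menu $\zeta^\circ$, so their reports are independent of their fixed features. Let $I_{u,z}$ be the set of these agents with $(U,Z)=(u,z)$. With $b_u$ evaluated at $(\theta_t,w_t)$, set
\begin{equation}\label{eq:fine}
\hat g^{\rm f}_t=\sum_{u}\sum_{z\in\{0,1\}}\frac{2z-1}{\max(1,|I_{u,z}|)}\sum_{i\in I_{u,z}}Y_i\,b_u(v_i).
\end{equation}

\subsection{Multiscale strategic policy gradient}

The remaining groups estimate the coarse part without a model. For a probed agent, let
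\[
R=ZY-(1-Z)Y\,\tilde\zeta_U/(1-\tilde\zeta_U).
\]
\textbf{Group 3} is probed at $(\zeta_{\theta_t}(v),h_0)$. We let $\hat g^{\rm c}_t$ be the average of $R\,J_{\theta_t}(v)^\top W$.

\textbf{Group 4} is used only when $s\ge3$ and $t\ge2$. Write $\delta_{t-1}=\theta_t-\theta_{t-1}$. For each agent, draw $\bar\theta$ uniformly from the segment $[\theta_{t-1},\theta_t]$ and probe at $(\zeta_{\bar\theta}(v),h_0)$. Let $J=J_{\bar\theta}(v)$, and let $\dot J$ be its derivative in the direction $\delta_{t-1}$. We let $\hat\Delta_t$ be the average of $R\,(\dot J^\top W+J^\top W'J\delta_{t-1})$. For $s=2$ we set $\hat\Delta_t=0$.

Algorithm~\ref{alg} combines these estimates. Its coarse scale and momentum parameter are
\begin{equation}\label{eq:params}
(h_0,\beta)=\big(\tfrac14,1\big)\ \text{ if }s=2,\qquad
(h_0,\beta)=\Big(\tfrac1{2s}n^{-\frac1{2s+2}},\ n^{-\frac{s-1}{s+1}}\Big)\ \text{ if }s\ge3 .
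\end{equation}

\begin{algorithm}[ht]
\caption{Multiscale Strategic Policy Gradient}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, batch size $n\ge4$, $\theta_1\in\Theta$, step sizes $\alpha,\eta$
\STATE $w_1\leftarrow0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Deploy the menus of the four groups and compute $\bar\gamma_t,\hat g^{\rm f}_t,\hat g^{\rm c}_t,\hat\Delta_t$
\STATE $\bar g_t\leftarrow(1-\beta)(\bar g_{t-1}+\hat\Delta_t)+\beta\hat g_t^{\rm c}$, except that $\bar g_1\leftarrow\hat g^{\rm c}_1$
\STATE $w_{t+1}\leftarrow$ projection of $w_t-\alpha\bar\gamma_t$ onto $\{w\in\cH^m:\|w\|\le B\}$
\STATE $\theta_{t+1}\leftarrow$ projection of $\theta_t+\eta(\bar g_t+\hat g_t^{\rm f})$ onto $\Theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Overview}

We first collect the remaining conditions.

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
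\begin{enumerate}
\item The policy is $C^1$ in $\theta$, with $\|\nabla_\theta\pi_\theta(u,v)\|\le G_\pi$.
\item The gradient $\nabla V$ is $l$-Lipschitz on $\Theta$.
\item The outcomes satisfy $\E[Y(z)^2\mid u,v]\le B_Y^2$ for $z=0,1$.
\item Under a known menu $\zeta^\circ$, every value of $(U,Z)$ has probability at least $\iota>0$.
\item If $s\ge3$, the policy is $C^2$ in $\theta$, with $\|\nabla^2_\theta\pi_\theta(u,v)\|\le G_\pi$ and $\pi_\theta(u,v)\le1-\iota$.
\end{enumerate}
\end{assumption}

In the upper bounds, $C,C_1,C_2$ denote constants that, for fixed $s$, are polynomial in $m$, $\kappa$, $B$, $B_Y$, $G_\pi$, $l$ and $1/\iota$, and depend on nothing else. The error floor will be
\[
\rho_n=\frac{\log^2n}{n}\ \text{ if }s=2,\qquad \rho_n=n^{-\frac{2s-1}{s+1}}\ \text{ if }s\ge3 .
\]
The key lemma says that the behavior model predicts derivatives well at the menus that the algorithm visits. It does not require $w_t$ to approach $w^*$.

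\begin{lemma}[Behavior model]\label{lem:learn}
Under Assumptions~\ref{as:model}--\ref{as:reg}, there is a step size $\alpha=1/C_1$ for which
\[
\frac1T\sum_{t=1}^T\sum_u\E\big\|(\D_M-\D_0)(F_u^{w_t}-F_u)(\zeta_{\theta_t}(v))\big\|^2\le C\Big(\frac1T+\rho_n\Big),
\]
where $v\sim P_v$ is independent of the run.
\end{lemma}

\begin{lemma}[Sampling errors]\label{lem:noise}
Under Assumptions~\ref{as:model}--\ref{as:reg}, $\E\|\hat g_t^{\rm f}-g^{\rm f}(\theta_t,w_t)\|^2\le C\rho_n$ for every $t$, and
\[
\frac1T\sum_{t=1}^T\E\|\bar g_t-g^{\rm c}(\theta_t)\|^2\le C\Big(\frac1T+\rho_n+\frac1T\sum_{t=1}^T\E\|\delta_t\|^2\Big).
\]
\end{lemma}
The proofs are in Appendices~\ref{app:learn} and~\ref{app:noise}.

\subsection{Convergence guarantee}\label{sec:guarantee}

\begin{theorem}[Convergence of multiscale strategic policy gradient]\label{thm:upper}
Under Assumptions~\ref{as:model}--\ref{as:reg}, there are step sizes $\alpha,\eta$, depending only on $s$, $m$ and the constants in these assumptions, such that for all $n\ge4$ and $T\ge1$,
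\[
\frac1T\sum_{t=1}^T\E\,\cS(\theta_{t+1})^2\le C\Big(\frac1T+\rho_n\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Given a budget of $N\ge64$ agents, take $n=\lceil\sqrt N\log N\rceil$ if $s=2$ and $n=\lceil N^{(s+1)/(3s)}\rceil$ if $s\ge3$. Let $T=\lfloor N/n\rfloor$, and draw $\hat\theta$ uniformly from $\theta_2,\dots,\theta_{T+1}$. Then
\[
\E\,\cS(\hat\theta)^2\le C\,\frac{\log N}{\sqrt N}\ \text{ if }s=2,\qquad
\E\,\cS(\hat\theta)^2\le C\,N^{-\frac{2s-1}{3s}}\ \text{ if }s\ge3 .
\]
\end{corollary}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and the corollary follows by substitution. A high-probability bound in the form \eqref{eq:old} also follows. Divide $T\ge k$ epochs into $k$ independent runs and apply Markov's inequality to each. With probability at least $1-e^{-k}$, some iterate satisfies $\cS^2\le C(k/T+\rho_n)$.

We now compare the assumptions with those of \cite{chen}. Items 1 and 2 of Assumption~\ref{as:reg} are assumed there. Item 4 follows from their uniform lower bound on $p$, by taking $\zeta^\circ=(\frac12,\dots,\frac12)$. Item 3 replaces their bounded CATE and their CATE estimator, and it allows $\tau$ to be any bounded measurable function. Item 5 is additional. When it fails, the result for $s=2$ still applies to every smoother kernel.

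\section{Optimality of the Rates}

\subsection{Lower bounds}

A \emph{procedure} offers menus to $N$ agents one at a time and outputs $\hat\theta\in\Theta$. It may randomize and use all earlier observations, and it knows everything except $p$. It is \emph{non-adaptive} if the menus are chosen independently of the responses.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $s,m,N\ge2$. For each statement below, there is a finite family of instances that differ only in $p$ and satisfy Assumptions~\ref{as:model}--\ref{as:reg} with $\kappa=2$, $B=B_Y=G_\pi=l=1$ and $\iota=1/(8m)$. For every procedure of the stated kind, the inequality holds with probability at least $1/4$ on some member of the family.
\begin{enumerate}
\item[(a)] Every procedure has $\cS(\hat\theta)^2\ge c_s\,N^{-(s-1)/s}$.
\item[(b)] Every non-adaptive procedure has $\cS(\hat\theta)^2\ge c_{s,m}\,N^{-2(s-1)/(2s+m-1)}$.
\item[(c)] If $m\ge C_0\log^2N$, every procedure has $\cS(\hat\theta)^2\ge c_s\,N^{-(2s-1)/(3s)}(\log N)^{-6}$.
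\end{enumerate}
Here $C_0$ is absolute, and $c_s,c_{s,m}>0$ depend only on their subscripts. In all cases $\Theta$ is compact. In (a) and (b), $V$ is strongly concave.
\end{theorem}

The proof is in Appendices~\ref{app:two} and~\ref{app:chain}. The feature map and the policy class may depend on $N$. This is the appropriate comparison, since Theorem~\ref{thm:upper} is uniform over both.

For $s=2$, part (a) matches Corollary~\ref{cor} within one factor of $\log N$ for every fixed $m$. Thus strong concavity can save at most a logarithm. For $s\ge3$, part (c) matches Corollary~\ref{cor} within polylogarithmic factors at $m=\lceil C_0\log^2N\rceil$.

\subsection{Discussion on the warm-up stage}

The bound \eqref{eq:old} rests on the claim that a model $q$, fitted once to $n$ i.i.d.\ observations, gives a gradient estimate with bias $O(n^{-1/4})$ when the CATE is known. In Appendix C.3 of \cite{chen}, this is derived by using the pointwise gap $|p-q|$ where their Lemma~1 provides $\|p-q\|_\cH$.

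Part (b) shows that no such bias bound can hold uniformly over $\theta$ and over kernels with given derivative bounds. In its instances, the mean of their gradient estimate is a positive multiple of $\nabla_\theta q(1\mid\zeta_\theta)$. A maximizer of $q(1\mid\zeta_\theta)$ over $\Theta$ would then be a non-adaptive output with $\cS=O(n^{-1/4})$. For $s=2$, however, part (b) forces $\cS=\Omega(n^{-1/(m+3)})$. Enlarging the warm-up sample therefore cannot recover our rate through that claim. None of our proofs relies on \eqref{eq:old}.

\section{Conclusion}

Under RKHS realizability with a $C^{2s}$ kernel, an $\epsilon$-stationary policy can be learned from $\widetilde O(\epsilon^{-6s/(2s-1)})$ agents. No smaller exponent is possible with polynomial dependence on the number of types. The method has three components:
\begin{itemize}
\item a behavior model trained throughout the run, at all fine scales;
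\item a reference menu that removes the need to estimate the CATE;
\item a variance-reduced estimate of the coarse scale.
\end{itemize}
We have not determined whether the logarithm at $s=2$ is necessary, the best power of $m$, or the exact exponent when $s\ge3$ and $m$ stays fixed as $N$ grows. In the last case, our results place the exponent of $1/N$ between $(2s-1)/(3s)$ and $(s-1)/s$.

\appendix
\section{Proofs}

We write $\E_t$ for expectation given the history before epoch $t$. We often use $|\tau|\le2B_Y$, $\|J_\theta\|\le\sqrt mG_\pi$ and $\|\nabla^j\varphi_u\|\le(j+1)\kappa$. The choices in \eqref{eq:params} give
\begin{equation}\label{eq:balance}
\frac{\Lambda^2}{n}+\frac{h_0^{2s-2}}{n}+\frac{\beta}{nh_0^2}+h_M^{2s-2}\le C\rho_n,\qquad \frac1{\beta nh_0^4}\le C .
\end{equation}
Indeed, $h_M\le1/n$ for all $s$, and $\Lambda=M$ for $s=2$. For $s\ge3$, we have $\Lambda\le h_0^{s-2}$ and $\beta nh_0^4=(2s)^{-4}$, while $h_0^{2s-4}/n$ and $\beta/(nh_0^2)$ are both constant multiples of $n^{-(2s-1)/(s+1)}$.

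\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

\textbf{Proof.} Both $\nu$ and $\nabla\nu$ vanish on $\partial\Omega$. For fixed $j$, integrating by parts in $\xi$ once or twice gives
\[
-\E_\xi\big[f(\tilde\zeta)\nabla\nu/\nu\big]=jr\,\E_\xi[(\nabla f)(\tilde\zeta)],\qquad
\E_\xi\big[f(\tilde\zeta)\nabla^2\nu/\nu\big]=(jr)^2\,\E_\xi[(\nabla^2f)(\tilde\zeta)] .
\]
Since $\partial\tilde\zeta/\partial\zeta=(1-jr)I$, averaging over $j$ proves the two identities.

Fix $\xi$ and let $G(x)=(\nabla f)(\zeta+x(\xi-\zeta))$. Up to sign, $G(0)-\sum_jc_jG(jr)$ is the forward difference of $G$ of order $s-1$ with step $r$. Its norm is at most $r^{s-1}\sup\|G^{(s-1)}\|$. As $G$ has $m$ components and $\|\xi-\zeta\|\le\sqrt m$, we have $\|G^{(s-1)}\|\le m^{s/2}\sup\|\nabla^sf\|$. Averaging over $\xi$ proves the bias bound.

Let $d(\xi)$ be the distance from $\xi$ to $\partial\Omega$. The entries of $\nabla\nu/\nu$ are $O(d(\xi)^{-1})$, and those of $\nabla^2\nu/\nu$ are $O(d(\xi)^{-2})$. Also $1-\tilde\zeta_u\ge r\,d(\xi)$ and $\E\,d(\xi)^{-4}=O(m)$. The moment bounds follow. \hfill\qedsymbol

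\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

\textbf{Proof.} Fix an epoch $t$ and define
\[
e_{u,k}(v)=(\D_k-\D_0)(F_u^{w_t}-F_u)(\zeta_{\theta_t}(v)),\qquad
\psi_{u,k}(v)=(\D_k-\D_{k-1})\varphi_u(\zeta_{\theta_t}(v)).
\]
Then $e_{u,0}=0$. Pairing the $m$ components of $\psi_{u,k}$ with $w_{t,u}-w_u^*$ gives the vector $e_{u,k}-e_{u,k-1}$. By Lemma~\ref{lem:probe}, $\|\psi_{u,k}\|\le Ch_k^{s-1}$.

Given $v$ and the probe, the residual in \eqref{eq:gamma} has mean $(F_u^{w_t}-F_u)(\tilde\zeta)$. Averaging over the probe, the sign and $k$ yields
\begin{equation}\label{eq:mean}
\E_t\gamma_u=\E_v\sum_{k=1}^Me_{u,k}^\top\psi_{u,k}.
\end{equation}
We apply $2\ip{a}{a-b}=\|a\|^2-\|b\|^2+\|a-b\|^2$ and telescope:
\begin{align*}
Q_t:=\ip{\E_t\gamma}{w_t-w^*}&=\sum_u\E_v\sum_{k=1}^M\ip{e_{u,k}}{e_{u,k}-e_{u,k-1}}\\
&=\frac12\sum_u\E_v\Big[\|e_{u,M}\|^2+\sum_{k=1}^M\|e_{u,k}-e_{u,k-1}\|^2\Big].
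\end{align*}
It therefore suffices to bound the average of $\E Q_t$.

By Cauchy--Schwarz, $\|e_{u,k}\|^2\le k\sum_{j=1}^M\|e_{u,j}-e_{u,j-1}\|^2$. Since $\sum_k\sqrt k\,h_k^{s-1}=O(1)$, \eqref{eq:mean} and Jensen's inequality give $\|\E_t\gamma\|^2\le C_1Q_t$ for some $C_1\ge1$. The residual in \eqref{eq:gamma} is at most $B\kappa+1$ in absolute value, and $\E[\|W\|^2\mid v,k]\le Ch_k^{-2}$. Hence
\[
\E_t\|\gamma\|^2\le C\sum_{k=1}^M\frac{h_k^{-2}\,h_k^{2s-2}}{\lambda_k}=C\Lambda^2 .
\]
Agents are conditionally independent, so $\E_t\|\bar\gamma_t\|^2\le C_1Q_t+C\Lambda^2/n$. Projection does not increase the distance to $w^*$. With $\alpha=1/C_1$, we get
\[
\E_t\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\alpha Q_t+C\alpha^2\Lambda^2/n .
\]
Summing gives $\frac1T\sum_t\E Q_t\le C_1B^2/T+C\Lambda^2/n$, and \eqref{eq:balance} completes the proof. \hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

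\textbf{Proof.} Condition on the past and on the labels $(U_i,Z_i)$ in Group 2. The menu is constant, so the labels are independent of the features. Within $I_{u,z}$, the pairs $(v_i,Y_i)$ are thus i.i.d., with $v_i\sim P_v$ and $Y_i$ distributed as $Y(z)$ given $(u,v_i)$. Lemma~\ref{lem:probe} gives $\|b_u\|\le Ch_0^{s-1}$. Hence the average over $I_{u,z}$ in \eqref{eq:fine} estimates $\E_v[\E[Y(z)\mid u,v]\,b_u(v)]$ with mean squared error at most
\[
Ch_0^{2s-2}/(1+|I_{u,z}|).
\]
This also holds for an empty cell, where the error is the target itself. For $X\sim\mathrm{Bin}(n',q)$, we have $\E(1+X)^{-1}\le1/(n'q)$. Summing over the $2m$ cells gives mean squared error at most $Ch_0^{2s-2}/n\le C\rho_n$.

Next consider Groups 3 and 4. Given $v$ and the probe, $R$ has mean $\sum_u\tau(u,v)F_u(\tilde\zeta)$ and second moment at most $B_Y^2/\min_u(1-\tilde\zeta_u)$. If $s\ge3$, then $1-\tilde\zeta_u\ge\iota/2$ by Assumption~\ref{as:reg}. If $s=2$, then $h_0=1/4$ and the last bound of Lemma~\ref{lem:probe} applies. In both cases, $\hat g_t^{\rm c}$ has conditional mean $g^{\rm c}(\theta_t)$ and conditional variance at most $C/(nh_0^2)$.

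For $s\ge3$, Lemma~\ref{lem:probe} and the chain rule show that a Group 4 term has mean $\nabla g^{\rm c}(\bar\theta)\delta_{t-1}$ given $\bar\theta$. Integrating along the segment gives $\E_t\hat\Delta_t=g^{\rm c}(\theta_t)-g^{\rm c}(\theta_{t-1})$. The conditional variance of $\hat\Delta_t$ is at most $C\|\delta_{t-1}\|^2/(nh_0^4)$.

Let $a_t=\E\|\bar g_t-g^{\rm c}(\theta_t)\|^2$. The tracking error at time $t$ is $1-\beta$ times the previous error plus conditionally centered noise. Thus $a_1\le C/(nh_0^2)$ and
\[
a_t\le(1-\beta)a_{t-1}+\frac{C\,\E\|\delta_{t-1}\|^2}{nh_0^4}+\frac{C\beta^2}{nh_0^2}.
\]
This also holds for $s=2$, where $\beta=1$. Summing over $t$,
\[
\frac1T\sum_{t=1}^Ta_t\le\frac{C}{\beta nh_0^2T}+\frac{C}{\beta nh_0^4}\cdot\frac1T\sum_{t=1}^T\E\|\delta_t\|^2+\frac{C\beta}{nh_0^2},
\]
and \eqref{eq:balance} gives the claim. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

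\textbf{Proof.} Let $g_t=\bar g_t+\hat g_t^{\rm f}$ and $E_t=g_t-\nabla V(\theta_t)$. We decompose
\begin{align*}
E_t={}&[\bar g_t-g^{\rm c}(\theta_t)]+[\hat g^{\rm f}_t-g^{\rm f}(\theta_t,w_t)]+[g^{\rm f}(\theta_t,w_t)-g^{\rm f}(\theta_t,w^*)]\\
&+[g^{\rm c}(\theta_t)+g^{\rm f}(\theta_t,w^*)-\nabla V(\theta_t)] .
\end{align*}
Lemma~\ref{lem:noise} controls the first two brackets, and Lemma~\ref{lem:learn} with Jensen's inequality controls the third. The fourth has norm at most $Ch_M^{s-1}$ by Lemma~\ref{lem:probe}. Put $\mathcal E=\frac1T\sum_t\E\|E_t\|^2$ and $X=\frac1{T\eta^2}\sum_t\E\|\delta_t\|^2$. Both are finite, by induction on $t$. We obtain
\begin{equation}\label{eq:E}
\mathcal E\le C_2\big(T^{-1}+\rho_n+\eta^2X\big),
\end{equation}
where $C_2\ge1$ does not depend on $\eta$. Choose $\eta=1/(2l+2\sqrt{C_2})$.

The vector $g_t-\delta_t/\eta$ lies in the normal cone at $\theta_{t+1}$. In particular, $\ip{g_t}{\delta_t}\ge\|\delta_t\|^2/\eta$. Smoothness and Young's inequality give
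\[
V(\theta_{t+1})-V(\theta_t)\ge\frac{\|\delta_t\|^2}{\eta}-\|E_t\|\|\delta_t\|-\frac l2\|\delta_t\|^2\ge\frac{\|\delta_t\|^2}{4\eta}-\frac\eta2\|E_t\|^2 .
\]
Since $|V|\le2B_Y$, summing yields $X\le16B_Y/(\eta T)+2\mathcal E$. As $2C_2\eta^2\le1/2$, this and \eqref{eq:E} imply $X+\mathcal E\le C(T^{-1}+\rho_n)$. Finally, the same normal vector shows that
\[
\cS(\theta_{t+1})\le\|\nabla V(\theta_{t+1})-g_t+\delta_t/\eta\|\le\|E_t\|+(l+1/\eta)\|\delta_t\| .
\]
Squaring and averaging proves the theorem. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:lower}, parts (a) and (b)}\label{app:two}

\textbf{A common reduction.} All our hard instances have no fixed feature, and have $Y(0)=0$ and $Y(1)=\mathbf 1\{U=1\}$. Write $x=(4\zeta_u-2)_{u=2}^m\in[-2,2]^{m-1}$ and set
\[
p(1\mid\zeta)=\tfrac12+f(x),\qquad p(u\mid\zeta)=\frac{1/2-f(x)}{m-1}\quad(u\ge2).
\]
The policy has $\zeta_1=1/2$ and $x=x(\theta)\in[-1,1]^{m-1}$, where the first two derivatives of $x(\cdot)$ have norm at most $4$. Then $V(\theta)=\frac14+\frac12f(x(\theta))$. Coordinates of $x$ that a construction does not use are ignored by $f$ and set to zero by the policy.

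Suppose that every $f$ in the family has the form $\ip{w_0}{\varphi_0}$ for a common $\varphi_0$, with
\begin{equation}\label{eq:small}
\max_{0\le j\le s}\sup\|\nabla^j\varphi_0\|\le A,\qquad A\|w_0\|\le4^{-s-2}.
\end{equation}
Then the assumptions hold with the stated constants, for $\varphi=(1,4^{-s}\varphi_0/A)$ and $\zeta^\circ=(\frac12,\dots,\frac12)$. Also $|f|\le1/4$. An observation carries information about $f$ only through $\mathbf 1\{U=1\}$. At a given menu, the Kullback--Leibler (KL) divergence between its laws under $f$ and $f'$ is thus at most $6(f(x)-f'(x))^2$.

\textbf{Proof of (a) and (b).} Take $d=1$ for (a) and $d=m-1$ for (b). Constants in this proof depend only on $s$ and $d$. Let $\Theta=[-1,1]^d$ and $x(\theta)=\theta$. Choose a smooth $b$ supported in the open unit ball, with $\|\nabla^2b\|\le1/2$ and $b(x)=c_1x_1$ for $\|x\|\le1/2$, where $0<c_1\le1/2$. For $h\le1/2$ and $o$ in the grid $2h\mathbb Z^d\cap[-\frac12,\frac12]^d$, let
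\[
f_{o,\pm}(x)=c\Big(-\tfrac12\|x-o\|^2\pm h^sb\big((x-o)/h\big)\Big).
\]
The features are $1$, $x$, $\|x\|^2$ and the bumps $h^sb((x-o)/h)$. The bumps have disjoint supports, so \eqref{eq:small} holds for a small constant $c$.

The value is $(c/4)$-strongly concave, with maximizer $\theta_\pm=o\pm c_1h^{s-1}e_1$. By \eqref{eq:S}, $\cS(\theta)\ge\frac c4\|\theta-\theta_\pm\|$. So no $\theta$ has $\cS(\theta)<cc_1h^{s-1}/4$ under both signs.

The KL divergence between the two transcripts is $O(h^{2s}N_o)$, where $N_o$ is the expected number of menus with $\|x-o\|<h$. For (a), use $N_o\le N$ and $h=c'N^{-1/(2s)}$. For (b), the counts do not depend on $f$, and the grid has at least $(4h)^{-d}$ points. Hence some $o$ has $N_o\le N(4h)^d$, and we use $h=c'N^{-1/(2s+d)}$. For small $c'$, the divergence is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Under one of the signs, $\cS(\hat\theta)\ge cc_1h^{s-1}/4$ with probability at least $1/4$. \hfill\qedsymbol

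\subsection{Proof of Theorem~\ref{thm:lower}, part (c)}\label{app:chain}

\textbf{Proof.} We use the reduction above. The symbols introduced below are local to this proof, and implied constants depend only on $s$.

The instance hides $L\asymp N^{1/3}$ keys. They must be found in order, and each costs about $L^2$ observations. The value gained from earlier keys is passed up a dyadic tree to wider and wider bumps, which keeps the RKHS norm small.

\textbf{Step 1: Locks and keys.} Let $L=2^M$ be the least power of two with $L\ge4$ and $L^3\ge N$. Let $\mathcal C$ be a set of unit vectors in $\R^q$ with pairwise inner products at most $1/2$ and
\[
|\mathcal C|\ge112(M+1)(N+1)L .
\]
A cap $\{y:\ip{\omega}{y}>1/2\}$ of the sphere has measure at most $e^{-q/8}$, so greedy selection allows $q=O(\log N)$ with an absolute constant. Draw the keys $\omega_1,\dots,\omega_L$ independently and uniformly from $\mathcal C$.

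The variables are a clock $t$ and registers $y_{k,i}\in\R^q$, for $0\le k\le M$ and $0\le i\le6$. A \emph{lock} is a pair $I=(k,j)$ with $0\le k\le M$ and $1\le j\le L/2^k$. Its level, date, age, register and score are
\[
k(I)=k,\quad b(I)=j2^k,\quad a_I=t/2^k-j,\quad y_I=y_{k,\,j\bmod7},\quad s_I=\ip{\omega_{b(I)}}{y_I}.
\]
Its parent is $I^+=(k+1,\lceil j/2\rceil)$, whose age is defined by the same formula even if $k=M$. Note that $a_I\in\{2a_{I^+},2a_{I^+}+1\}$.

Fix the following smooth functions with values in $[0,1]$.
\begin{itemize}
\item $\alpha$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$, and satisfies $\sum_{j\in\mathbb Z}\alpha'(\cdot-j)=1$. For example, let $\alpha'$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth density supported in $[0,1]$.
\item $\beta$ equals $1$ on $[0,5]$ and is supported in $(-1,6)$.
\item $g$ is nondecreasing, equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$.
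\item $\chi$ is a fixed function of $\|y\|^2$ that equals $1$ for $\|y\|\le1$ and is supported in $\|y\|<1.01$.
\end{itemize}
For each lock, put
\[
\mu_I=2^{k(I)}\big(\alpha(a_I)-\alpha(a_{I^+})\big),\quad\beta_I=\beta(a_I),\quad G_I=g(s_I)\chi(y_I),\quad P_I=(1+s_I)\chi(y_I).
\]
The relation between the ages shows that $\mu_I\ge0$, and that $\mu_I=0$ unless $a_I\in[0,5]$.

Write $I\to I'$ if $|k(I)-k(I')|\le1$ and $b(I')\le b(I)$, or if $I=(0,j)$ and $I'=(0,j+1)$. In particular, $I\to I$. With $I_1=(0,1)$ and $\eta=c_0/M$ for a small absolute constant $c_0$, define
\begin{equation}\label{eq:Phi}
\Phi(t,y)=-\frac t2+\sum_I\mu_IG_I+\eta\beta_{I_1}P_{I_1}+\eta\sum_{I\to I'}2^{k(I)}\beta_I\beta_{I'}G_IP_{I'} .
\end{equation}
We discard pairs with $\beta_I\beta_{I'}\equiv0$. Level $k$ then has $O(L/2^k)$ terms, and each $t$ lies in the support of $O(1)$ of them.

\textbf{Step 2: Stationary points reveal the last key.} Let $t\in[2,L]$, and let all registers lie in the unit ball. Suppose that
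\begin{equation}\label{eq:stat}
\partial_t\Phi\cdot(t'-t)\le\tfrac14|t'-t|,\qquad \ip{\nabla_{y_{k,i}}\Phi}{y'-y_{k,i}}\le2^k\eta^2/40
\end{equation}
for all $t'\in[2,L]$, all registers and all $\|y'\|\le1$. We claim that $s_{(0,L)}\ge0.95$.

Call $I$ \emph{visible} if $a_I\in[0,5]$, and \emph{open} if $s_I\ge0.95$. Suppose that $I'$ is visible. Every other lock sharing its register has age outside $(-1,6)$. So at this $t$, $\Phi$ depends on that register only through $s_{I'}$, and every term is nondecreasing in $s_{I'}$. If $I$ is also visible and $I\to I'$, then $\partial\Phi/\partial s_{I'}\ge\eta2^{k(I')-1}G_I$. Taking $y'=\omega_{b(I')}$ in \eqref{eq:stat} gives
\[
G_I(1-s_{I'})\le\eta/20 .
\]
Hence $G_I>\eta$ forces $I'$ to be open. Taking $I'=I$, every visible lock is open or has $G_I\le\eta$. In the same way, the term $\eta\beta_{I_1}P_{I_1}$ forces $I_1$ to be open whenever it is visible.

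We now differentiate in $t$. We have $\partial_t\mu_I=\alpha'(a_I)-\frac12\alpha'(a_{I^+})$, and the parent of $(M,1)$ has negative age. If $\alpha'(a_I)\ne0$, then $I$ and its children are visible. At each level the weights $\alpha'(a_I)$ sum to at most one, and the last two terms of \eqref{eq:Phi} contribute $O(\eta)$. Writing $o_I=\mathbf 1\{I\text{ is open}\}$, we obtain
\begin{equation}\label{eq:dt}
\partial_t\Phi=-\frac12+\sum_{k(I)=0}\alpha'(a_I)o_I+\sum_{k(I)\ge1}\alpha'(a_I)\Big(o_I-\frac12\sum_{I':\,(I')^+=I}o_{I'}\Big)+O(\eta M).
\end{equation}
Choose $c_0$ so that the last term is at most $1/5$ in absolute value.

Suppose that no visible lock of level $0$ is open. Then $t>2$, because $I_1$ is visible at $t=2$. The first sum in \eqref{eq:dt} vanishes. The second is nonpositive, because the visible children of a visible open lock are open. Thus $\partial_t\Phi<-1/4$, which contradicts \eqref{eq:stat} with $t'=2$.

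So some visible lock of level $0$ is open. The visible locks of this level are consecutive, and the arrows open all of them. If $I'$ is visible at level $k+1$, then $I=(k,\lfloor t/2^k\rfloor)$ is a visible lock and $I\to I'$. By induction on $k$, all visible locks are open. The first sum in \eqref{eq:dt} is then $1$, since $t\in[2,L]$, and the second is $0$. Thus $\partial_t\Phi>1/4$, and \eqref{eq:stat} forces $t=L$. The lock $(0,L)$ is then visible, hence open, as claimed.

\textbf{Step 3: The RKHS norm.} Let $r_k=(2^k/L)^{1/(2s)}$, so that $r_k\le\min(1,2^kr_0)$. The policy parameter is
\[
\theta=\big(\theta_0,(r_ky_{k,i})_{k,i}\big),\qquad\theta_0=r_0t,
\]
and $\Theta$ is the convex set on which $t\in[2,L]$ and all $\|y_{k,i}\|\le1$.

We define a feature map $\varphi_1$ for $\theta_0\in[-1,r_0L+1]$ and arbitrary registers. Its first two blocks are $t/L$ and $r_0^s\beta_{I_1}\chi(y_{I_1})(1,y_{I_1})$. For every $\omega\in\mathcal C$, every lock $I$ of level $k$ and every retained pair $I\to I'$, it has the blocks
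\[
r_k^s2^{-k}\mu_I\,g(\ip{\omega}{y_I})\chi(y_I),\qquad
r_k^s\beta_I\beta_{I'}\,g(\ip{\omega}{y_I})\chi(y_I)\chi(y_{I'})\,(1,y_{I'}).
\]
This map does not depend on the keys.

Each differentiation of a level-$k$ block in $\theta$ costs a factor $O(1/r_k)$. So its derivatives of order at most $s$ have operator norm $O(1)$. For distinct $\omega,\omega'\in\mathcal C$ and $\|y\|\le1.01$, we have $\ip{\omega+\omega'}{y}\le1.01\sqrt3<1.8$. The functions $g(\ip{\omega}{\cdot})\chi$ therefore have disjoint supports. Consequently, each point lies in the support of $O(1)$ blocks per level, and $\|\nabla^j\varphi_1\|=O(\sqrt M)$ for $j\le s$.

The function $\Phi$ is linear in $\varphi_1$. Level $k$ uses $O(L/2^k)$ blocks, each with a coefficient of norm $O(2^kr_k^{-s})=O(\sqrt{2^kL})$. The coefficient of $t/L$ is $-L/2$. The whole coefficient vector thus has norm $O(L\sqrt M)$.

\textbf{Step 4: Winding the clock into the cube.} Let $\Gamma(a)=(e^{\mathrm ia/2^j})_{j=0}^M\in\mathbb C^{M+1}$ for $a\in[0,r_0L]$. Its first two derivatives have norm at most $2$. If $|a-a'|>1$, then some $j\le M$ has $|a-a'|/2^j\in(\frac12,1]$, and so
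\begin{equation}\label{eq:sep}
\|\Gamma(a)-\Gamma(a')\|\ge2\sin(1/4)>0.4 .
\end{equation}
For $z=(z_0,\dots,z_M)$ with $\|z-\Gamma(a)\|<0.2$, set $\vartheta(z)=a+\operatorname{Arg}(z_0e^{-\mathrm ia})$. By \eqref{eq:sep}, two choices of $a$ give arguments of $z_0$ that differ by less than $2\pi$, so $\vartheta$ is well defined. It takes values in $[-1,r_0L+1]$ and satisfies $\vartheta(\Gamma(a))=a$. It is locally a branch of $\arg z_0$ with $|z_0|>0.8$, so its derivatives of orders $1,\dots,s$ are bounded.

Let $\tilde\chi(z)=1-\prod_a\big(1-\chi(10(z-\Gamma(a)))\big)$, where $a$ runs over $0.01\mathbb Z\cap[0,r_0L]$. This function equals $1$ on the curve and is supported in the domain of $\vartheta$. By \eqref{eq:sep}, at most $101$ factors differ from $1$ near any point, so its derivatives up to order $s$ are bounded.

Write $\theta=(\theta_0,\theta_{-0})$ and identify $\mathbb C$ with $\R^2$. Define
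\[
x(\theta)=(\Gamma(\theta_0),\theta_{-0}),\qquad\varphi_0(z,\theta_{-0})=\tilde\chi(z)\,\varphi_1(\vartheta(z),\theta_{-0}),\qquad f=\lambda\,\tilde\chi(z)\,\Phi(\vartheta(z)/r_0,y),
\]
where $\varphi_0$ and $f$ are extended by zero. This uses $(M+1)(2+7q)=O(\log^2N)$ coordinates, which determines $C_0$. By Step 3, \eqref{eq:small} holds for $\lambda=c/(LM)$ with $c$ small. It continues to hold if terms of \eqref{eq:Phi} are deleted.

On $\Theta$, we have $V=\frac14+\frac\lambda2\Phi$. By \eqref{eq:S} and $r_k\le2^kr_0$, condition \eqref{eq:stat} holds whenever
\begin{equation}\label{eq:thr}
\cS(\theta)\le\epsilon_*:=\frac{\lambda\eta^2}{160\,r_0}.
\end{equation}

\textbf{Step 5: Finding the last key takes too long.} Say that a menu \emph{names} $\omega\in\mathcal C$ if one of the registers $y$ read from it has $\|y\|<1.01$ and $\ip{\omega}{y}>0.9$. A menu names at most $7(M+1)$ vectors. Count the menu of $\hat\theta$ as menu number $N+1$. Let $\sigma_i$ be the index of the first menu that names one of $\omega_i,\dots,\omega_L$, or $\infty$ if there is none. Then $\sigma_1\le\dots\le\sigma_L$. For $1\le i<L$, define the event
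\[
A_i=\{\sigma_{i+1}\le\min(\sigma_i+4L^2,\,N+1)\}.
\]
We claim that $\mathbb P(A_i)\le1/8$.

Let $f_i$ be $f$ with all terms involving a lock of date greater than $i$ deleted. If responses are generated by $f_i$, the menus are independent of $\omega_{i+1},\dots,\omega_L$. In that model, $A_i$ has probability at most $7(M+1)(N+1)L/|\mathcal C|\le1/16$.

Now condition on all keys and compare the two models. Before time $\sigma_{i+1}$, we have $G_I=0$ for every lock with $b(I)>i$. The only deleted term that can be nonzero is then the one for $(0,i)\to(0,i+1)$. It contributes at most $3\lambda$ to $|f-f_i|$, and it vanishes before time $\sigma_i$. The event $A_i$ is determined by the procedure's random seed and the responses strictly before time $\min(\sigma_{i+1},\sigma_i+4L^2,N+1)$. At most $4L^2$ of these responses have different conditional laws in the two models. By the chain rule, the KL divergence between the stopped transcripts is at most
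\[
4L^2\cdot6(3\lambda)^2\le1/128
\]
for small $c$. Pinsker's inequality bounds the total variation distance by $1/16$. Averaging over the keys proves the claim.

Suppose that $\sigma_L\le N+1$. Each $i$ for which $A_i$ fails then has $\sigma_{i+1}-\sigma_i>4L^2$. There are at most $N/(4L^2)\le L/4$ such indices, so at least half of the $L-1$ events $A_i$ occur. Markov's inequality gives $\mathbb P(\sigma_L\le N+1)\le1/4$.

By Step 2 and \eqref{eq:thr}, $\cS(\hat\theta)\le\epsilon_*$ implies $\sigma_L\le N+1$. Hence, for some choice of keys, with probability at least $3/4$,
\[
\cS(\hat\theta)^2>\epsilon_*^2=\Omega\big(L^{-2+1/s}M^{-6}\big)=\Omega\big(N^{-\frac{2s-1}{3s}}(\log N)^{-6}\big).
\]
This proves part (c). \hfill\qedsymbol

\end{document}
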